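# Robust, Private and Secure Cache-aided Retrieval with Few Packets per Subfile: Asymptotic Tradeoffs of Reed–Solomon and Random MDS Servers for Linear Schemes with File-wise Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan and Tuninetti showed how $K$ cache-aided users can robustly, privately and securely retrieve linear functions of $N$ files stored with an $(H,L)$ Maximum Distance Separable (MDS) code of rate $\rho=L/H$. Their construction treats all MDS codes alike and multiplies the subpacketization of a single-server scheme by $L$. We show that the need for this product depends on the code. With Reed–Solomon servers, their many-user load is approached with subpacketization $O(L)+K^{O(\log\log K)}$. With any MDS code over a field of size at least $H$, a bounded load is achievable with such additive subpacketization when the cache ratio $\mu$ exceeds $1-\rho$. We prove matching converses for linear schemes with file-wise placement, a class that contains their schemes and ours. Within this class, let $K\to\infty$ with $N\ge 2K$, with $L$ and the field sufficiently large, and with a bounded number of packets per subfile. The optimal load is then $\frac{1-\mu}{\rho\mu}$ for Reed–Solomon codes. For almost all MDS codes, it is $\frac{1-\mu}{\mu+\rho-1}$ if $\mu+\rho>1$, and it is unbounded otherwise.

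## I. Introduction

In the coded caching scheme of Maddah-Ali and Niesen (MAN) [1], users that store a fixed fraction of a library are served with a load that stays bounded as their number grows. The price is that each file is cut into many packets. The number of packets is called the subpacketization. A distributed storage code also cuts files into pieces. This paper asks whether one set of pieces can serve both purposes.

*Coded Servers:* Coded caching with parity servers was studied in [2], and with MDS-coded servers and random connectivity in [3]. Yan and Tuninetti [4] introduced the Robust, Secure and Private Linear Function Retrieval (RSP-LFR) problem, in which every user must decode from any $L$ out of $H$ servers. Using key superposition [5], they converted any Placement Delivery Array (PDA) [6] with $F$ rows into a scheme with subpacketization $LF$. The MAN arrays give the memory-load pairs

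$$\Big(1+\frac{t(N-1)}{K},\ \frac HL\cdot\frac{K-t}{t+1}\Big),\qquad t=0,\dots,K. \tag{1}$$

They also proved that PDA-based schemes need subpacketization $L\binom Kt$ at these points. In both [3] and [4], the storage code and the caching scheme act on separate indices, so the choice of MDS code plays no role.

*Subpacketization:* For a single server, low subpacketization is tied to extremal hypergraphs and Ruzsa–Szemerédi graphs [7], [8]. Applied through [4], every improved PDA still incurs the factor $L$. Multiple transmitters can reduce subpacketization in wireless networks [9], but that method needs signals to add over the air.

*Products of Codewords:* Products of Reed–Solomon codewords lie in a larger Reed–Solomon code. This fact underlies star-product private information retrieval [10] and the repair of Reed–Solomon codes [11], [12]. Random codes lack such structure [13]. We find the same distinction in coded caching and compute its cost.

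### A. Contributions and Paper Organization

Our delivery multiplies the polynomial requested by each user by a different monomial and sends evaluations of the sum. A multicast packet therefore mixes different subfiles, although each server holds only one coded subfile of each file. The contributions are as follows.

1. For Reed–Solomon servers, we approach the many-user limit of (1) with subpacketization $O(L)+K^{O(\log\log K)}$. Every PDA-based scheme with bounded load and cache ratio bounded away from one needs $\Omega(LK)$.

2. For every MDS code over a field of size at least $H$, we obtain additive subpacketization and bounded load at cache ratios above $1-L/H$.

3. For linear schemes with file-wise placement and few packets per subfile, we prove that the second construction is asymptotically optimal for almost all MDS codes over large fields. In particular, bounded load requires the cache ratio and the code rate to sum to more than one.

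These results concern the load at restricted subpacketization. They do not lower (1) when the subpacketization is unrestricted.

Section II states the model. Section III introduces shift systems and gives an example. Section IV lists the results, which are proved in Sections V and VI. Section VII evaluates the tradeoffs, and Section VIII concludes.

### B. Notation Convention

We write $[a:b]=\{a,\dots,b\}$ and $[b]=[1:b]$. For real $x$, $\{x\}$ is its fractional part and $\|x\|$ is its distance to the nearest integer. For a polynomial $U(y)$, $U[e]$ is the coefficient of $y^e$, taken to be zero when $e<0$. All vector spaces are over $\mathbb F_q$.

## II. System Model

We use the $(N,K,L,H)$ system of [4], with $N\ge2$ and $K\ge3$, and set $\rho=L/H$. The files $W_1,\dots,W_N$ are independent and uniform over $\mathbb F_q^B$. File $W_n$ consists of subfiles $W_{n,1},\dots,W_{n,L}$. Server $h\in[H]$ holds

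$$\overline W_{n,h}=\sum_{l\in[L]}g_{l,h}W_{n,l},\qquad n\in[N],$$

where any $L$ columns of $G=[g_{l,h}]$ are independent. The code is a Generalized Reed–Solomon (GRS) code if $g_{l,h}=v_h\alpha_h^{l-1}$ with distinct $\alpha_h$ and nonzero $v_h$. For $\mathbf d\in\mathbb F_q^N$, let $W_{\mathbf d}=\sum_n d_nW_n$.

*Placement Phase:* The servers share randomness $V$, and user $k$ draws private randomness $\Pi_k$. Its cache $Z_k$ is a function of $(\Pi_k,V,W_{[N]})$ of at most $MB$ symbols.

*Delivery Phase:* User $k$ wants $W_{\mathbf d_k}$ and sends a query $Q_{k,h}$ to each server $h$. The demands, the files, $V$ and the $\Pi_k$ are mutually independent. Server $h$ broadcasts a function $X_h$ of its queries, its stored content and $V$. The signals have at most $RB$ symbols in total. For all $k\in[K]$, all $\mathcal L\subseteq[H]$ of size $L$ and all nonempty $\mathcal J\subseteq[K]$, the scheme must satisfy

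$$
\begin{aligned}
&\text{[Robust Correctness]} && H(W_{\mathbf d_k}\mid X_{\mathcal L},\mathbf d_k,Z_k)=0,\\
&\text{[Security]} && I(W_{[N]};X_{[H]})=0,\\
&\text{[User-side Privacy]} && I(\mathbf d_{[K]\setminus\mathcal J};Z_{\mathcal J},X_{[H]},\mathbf d_{\mathcal J}\mid W_{[N]})=0,\\
&\text{[Server-side Privacy]} && I(\mathbf d_{[K]};Q_{[K],[H]},\overline W_{[N],[H]},V)=0.
\end{aligned}
$$

**Definition 1 (Linear scheme).** A scheme is *linear with subpacketization $P=LF$* if the following hold.

- Each subfile is cut into $F$ equal packets, and $V$ consists of independent uniform key packets of the same length.
- The queries of user $k$ depend only on $(\mathbf d_k,\Pi_k)$.
- Apart from headers, caches and signals consist of $\mathbb F_q$-linear combinations of packets. The coefficients and header of $Z_k$ depend only on $\Pi_k$. Those of $X_h$ depend only on the queries.

The header lengths do not grow with $B$ and are neglected, as in [4].

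**Definition 2 (File-wise placement).** A linear scheme has *file-wise placement of order $\nu$* if, for every $k$ and every value of $\Pi_k$, there are subspaces $\mathcal A_k\subseteq\mathbb F_q^P$ and $\mathcal E_k\subseteq\mathbb F_q^N$, with $\dim\mathcal E_k\le\nu$, such that the following hold.

- From every file, user $k$ stores the combinations of packets given by a basis of $\mathcal A_k$.
- Every other packet it stores is a combination of key packets and of packets of the functions $W_{\mathbf p}$, $\mathbf p\in\mathcal E_k$.

In particular, $\dim\mathcal A_k\le (M/N)P$.

*Remark 1 (Scope).* Definition 2 allows arbitrary linear coding inside a file, arbitrary linear security keys and arbitrary linear delivery. The PDA-based schemes of [4] and the schemes below have order $1$. Remark 4 extends the converse to some other placements.

## III. Shift Systems and A Toy Example

### A. Shift Systems

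**Definition 3.** A $(K,w,\eta)$ *shift system of span $A$* consists of integers $a_1,\dots,a_K\in[0:A]$ and reals $\theta_1,\dots,\theta_K$ such that

$$\|\theta_ka_k-1/w\|\le\eta,\qquad \|\theta_ka_j\|\le\eta\quad(j\ne k).$$

User $k$ will cache periodic stripes of exponents, with frequency $\theta_k$. The shifts of the other users nearly preserve these stripes, while its own shift moves them.

The idea of using stripes along nearly orthogonal directions comes from the Ruzsa–Szemerédi graphs of Fischer et al. [14], refined in [15]. So does the size $K^{O(\log\log K)}$. The next lemma puts their construction in the form we need.

**Lemma 1.** For every integer $w\ge2$ and every $\eta\in(0,1)$, there is a $(K,w,\eta)$ shift system whose span satisfies $1\le A\le K^{c\ln\ln K}$, where $c$ depends only on $\eta$.

*Proof:* Let $n=\lceil8\eta^{-2}\ln(4K^2)\rceil$. Draw $\mathbf u_1,\dots,\mathbf u_K$ independently and uniformly from $\{0,1\}^n$, and put $\mathbf v_k=2\mathbf u_k-\mathbf 1$. The mean of $\langle\mathbf v_k,\mathbf u_j\rangle$ is $n/2$ if $j=k$, and $0$ otherwise. By Hoeffding's inequality, a deviation above $\eta n/2$ has probability at most $2e^{-\eta^2n/8}\le1/(2K^2)$. Fix vectors for which no such deviation occurs.

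Let $\beta=\lceil2n/\eta\rceil$, $A=\beta^n$, and

$$a_j=\sum_{i=0}^{n-1}u_{j,i}\beta^i,\qquad \theta_k=\sum_{i=0}^{n-1}\Big\lfloor\beta\Big\{\frac{2v_{k,i}}{wn}\Big\}\Big\rfloor\beta^{-i-1}.$$

Then $\|\theta_k\beta^i-2v_{k,i}/(wn)\|\le1/\beta$. Hence, modulo $1$, $\theta_ka_j$ is within $n/\beta\le\eta/2$ of $2\langle\mathbf v_k,\mathbf u_j\rangle/(wn)$. The latter is within $\eta/w\le\eta/2$ of the required value. Finally, $\ln A=n\ln\beta=O_\eta(\ln K\ln\ln K)$. ∎

### B. A Toy RSP-LFR Example from Shifts

Take $(K,L,H)=(3,15,20)$. Let $U_n(y)=\sum_{e=0}^{14}W_{n,e+1}y^e$, and let server $h$ store $U_n(\alpha_h)$. We do not cut the subfiles, so $F=1$. Choose the shifts $(a_1,a_2,a_3)=(0,1,4)$ and the sets

$$\mathcal M_1=\{0,2,5,7,10\},\quad \mathcal M_2=\{0,2,4,6,8\},\quad\mathcal M_3=\{0,1,2,7,8\}.$$

One checks that $e\in\mathcal M_k$ implies $e+a_k-a_j\notin\mathcal M_k$ for $j\neq k$.

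*Placement Phase:* The servers share a uniform polynomial $V(y)$ of degree at most $18$. User $k$ draws a uniform $\mathbf p_k\in\mathbb F_q^N$. It stores $U_n[e]$ for all $n$ and all $e\notin\mathcal M_k$. It also stores $V[15],\dots,V[18]$, and $V[e+a_k]+U_{\mathbf p_k}[e]$ for $e\in\mathcal M_k$.

*Delivery Phase:* The queries are $\mathbf q_k=\mathbf d_k+\mathbf p_k$. Server $h$ sends the queries and the value at $\alpha_h$ of

$$Y(y)=V(y)+U_{\mathbf q_1}(y)+y\,U_{\mathbf q_2}(y)+y^4U_{\mathbf q_3}(y).$$

*Performance:* Each user can compute the top four coefficients of $Y$, so any $15$ evaluations determine $Y$. For $e\in\mathcal M_k$, the terms of $Y[e+a_k]$ that belong to the other users are known to user $k$. Removing them and the stored key leaves $U_{\mathbf d_k}[e]$.

The scheme has $M=(10N+9)/15$ and $R=4/3$. A PDA-based scheme with the same subpacketization has a single row, so it has $R=4$ unless $M=N$.

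## IV. Main Results

### A. Shift based RSP-LFR Schemes

In the next two theorems, $\sigma=m/w\in(0,1)$ is a fraction in lowest terms, $\epsilon\in(0,1)$, and $c$ depends only on $(\sigma,\epsilon)$. Both schemes are linear and have file-wise placement of order $1$.

**Theorem 1.** For any $(N,K,L,H)$ system with a GRS code, there is an RSP-LFR scheme with

$$M\le1+(\sigma+\epsilon)(N-1),\qquad R=\frac{1-\sigma}{\rho\,\sigma},\qquad P\le mL+K^{c\ln\ln K}.$$

**Theorem 2.** For any $(N,K,L,H)$ system with any MDS code and $q\ge H$, there is an RSP-LFR scheme with

$$M\le(1-\rho+\rho\sigma+\epsilon)N+\frac2\sigma,\qquad R\le(1+\epsilon)\frac{1-\sigma}{\sigma},\qquad P\le\frac{cL+K^{c\ln\ln K}}{\rho}.$$

*Remark 2 (Comparison with PDAs).* The load in Theorem 1 is the limit of (1) as $K\to\infty$ with $t/K\to\sigma$. If $\sigma=1/w$ and $L>K^{c\ln\ln K}$, then $P=L$, so the subfiles are not cut at all.

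In contrast, the scheme of [4] built from a $(K,F,Z,S)$ PDA has $Z/F=(M-1)/(N-1)$ and $R=S/(\rho F)$. Each of the $S$ ordinary symbols occurs at most once in a row, so $SF\ge K(F-Z)$. Every PDA-based scheme therefore satisfies

$$P\,R\ \ge\ \frac{LK}{\rho}\cdot\frac{N-M}{N-1}.$$

For such $L$, Theorem 1 lowers the product $PR$ by a factor $\Omega(K)$ relative to every PDA.

### B. Converse for Linear Schemes with File-wise Placement

**Theorem 3.** For every $\rho\in(0,1]$ and $\epsilon\in(0,1)$ there is $c=c(\rho,\epsilon)$ with the following property. Let $\Delta\ge1$ and $\nu\ge 0$ be integers, and let

$$L/H=\rho,\qquad K\ge c\Delta^2,\qquad L\ge c\Delta^3,\qquad N\ge(\nu+1)K,\qquad q\ge H.$$

Consider linear, robustly correct schemes with file-wise placement of order $\nu$ and with $\max\{1,R\}F^2\le\Delta$. Write $\hat\mu=M/N+\epsilon$.

1. For every MDS matrix $G$, every such scheme satisfies $\rho\hat\mu R\ge1-\hat\mu$.

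2. There is an exceptional set containing at most a fraction $q^{-\epsilon^2L^2/50}$ of $\mathbb F_q^{L\times H}$ such that, for every MDS matrix $G$ outside it, every such scheme satisfies

$$(\hat\mu+\rho-1)\,R\ \ge\ 1-\hat\mu. \tag{2}$$

The scheme may be designed with full knowledge of $G$. The proof uses only single-file demands, and it uses neither security nor privacy.

*Remark 3 (Almost all MDS codes).* A uniform $L\times L$ matrix is singular with probability at most $1/(q-1)$, and $\binom HL\le2^{H-1}$. For $q>2^H$, at least half of all matrices are therefore MDS, and (2) holds for all but a fraction $2q^{-\epsilon^2L^2/50}$ of the MDS matrices.

If $M/N\le1-\rho-\epsilon$, then (2) cannot hold. For these codes and this class of schemes, it follows that

$$\max\{1,R\}\,F^2=\Omega\big(\min\{K^{1/2},L^{1/3}\}\big).$$

### C. Exact Asymptotic Tradeoffs

Consider a sequence of systems indexed by $K\to\infty$, with $\rho$ fixed and

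$$N\ge2K,\qquad L\ge K^{(\ln\ln K)^2},\qquad q>2^H. \tag{3}$$

For $\mu\in(0,1)$, consider all sequences of linear RSP-LFR schemes with file-wise placement of order $1$, with $\limsup M/N\le\mu$, and with $F=O(1)$. Let $R^\circ(\mu)$ be the infimum of $\limsup R$ over these sequences.

**Theorem 4.** Assume (3). For GRS codes,

$$R^\circ(\mu)=\frac{1-\mu}{\rho\mu}. \tag{4}$$

If each $G$ is drawn uniformly from the MDS matrices, then almost surely, for all $\mu\in(0,1)$,

$$R^\circ(\mu)=\begin{cases}\dfrac{1-\mu}{\mu+\rho-1},&\mu>1-\rho,\\[2mm] \infty,&\mu\le1-\rho.\end{cases} \tag{5}$$

For every sequence of MDS codes, $R^\circ(\mu)$ lies between (4) and (5). All three statements remain true if $F=O(1)$ is relaxed to $F=o(K^{1/4})$.

Thus, in this regime and class, GRS codes are the best MDS codes and random ones are the worst.

## V. Proof of Theorems 1 and 2

Let $r=w-m$. Take a shift system from Lemma 1 with $\eta=\epsilon/(12w)$, and put $\kappa=2w^2\eta=\epsilon w/6$. Let $f$ be an integer with

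$$Lf\ge3w^2A/\epsilon. \tag{6}$$

Let $\alpha_1,\dots,\alpha_H\in\mathbb F_q$ be distinct, so that the polynomials $y^f-\alpha_h$ are pairwise coprime.

Both schemes start from a *representation of degree $D$*, where $D\in\{L,H\}$. This is an injective linear map, the same for all files, from the packets of $W_n$ to $m$ polynomials $U_{n,t}(y)$, $t\in[0:m-1]$, of degree less than $Df$. Server $h$ must be able to compute every residue $U_{n,t}\bmod(y^f-\alpha_h)$ linearly from its coded packets. We construct the two representations at the end of this section. Write $U_{\mathbf d,t}=\sum_nd_nU_{n,t}$.

Define the *phase* $\psi_k(e)=w\{\theta_ke+\xi_k\}\in[0,w)$ and the set

$$\mathcal M_k=\{e\in[0:Lf-wA-1]:\ \kappa<\psi_k(e)<r-\kappa\}.$$

For uniform $\xi_k\in[0,1)$, each $e$ meets the phase condition with probability at least $1-\sigma-\epsilon/3$. By (6), we can fix $\xi_k$ so that

$$|\mathcal M_k|\ge Lf\,(1-\sigma-2\epsilon/3). \tag{7}$$

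For $i\in[0:r-1]$ and $t\in[0:m-1]$, let $\tau_{i,t}=(t+1)r-im$. Let $\mathcal I$ be the set of pairs $(i,t)$ with $0<\tau_{i,t}<w$.

Given $k$, $t$ and $e\in\mathcal M_k$, put $z=\lfloor\psi_k(e)\rfloor\in[0:r-1]$. Write $tr+z=im+x$ with $i\in[0:r-1]$ and $x\in[0:m-1]$, and call this index $i=i(k,t,e)$. Then $\tau_{i,t}=r+x-z$, so

$$(i,t)\in\mathcal I\qquad\text{and}\qquad \psi_k(e)+\tau_{i,t}\in[r,w). \tag{8}$$

*Placement Phase:* The servers share independent uniform polynomials $V_0,\dots,V_{r-1}$ of degree less than $Df+wA$, with packets as coefficients. User $k$ draws a uniform $\mathbf p_k\in\mathbb F_q^N$. It stores $\mathbf p_k$ and the following packets:

- $U_{n,t}[e]$, for all $n$, $t$ and $e\in[0:Df-1]\setminus\mathcal M_k$;
- $V_i[e]$, for all $i$ and $e\in[Lf:Df+wA-1]$;
- $V_i[e+\tau_{i,t}a_k]+U_{\mathbf p_k,t}[e]$, for all $t$ and $e\in\mathcal M_k$, where $i=i(k,t,e)$.

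The last item is the key superposition of [5].

*Delivery Phase:* User $k$ sends $\mathbf q_k=\mathbf d_k+\mathbf p_k$ to all servers. For $i\in[0:r-1]$, let

$$Y_i(y)=V_i(y)+\sum_{j\in[K]}\ \sum_{t:(i,t)\in\mathcal I}y^{\tau_{i,t}a_j}\,U_{\mathbf q_j,t}(y).$$

Server $h$ sends $\mathbf q_{[K]}$ and the $r$ residues $Y_i\bmod(y^f-\alpha_h)$. It can compute them from the keys and from its residues of the $U_{n,t}$.

*Robust Correctness:* A coefficient $Y_i[e]$ with $e\ge Lf$ involves only a stored key and file coefficients of index at least $Lf-wA$. User $k$ can therefore compute it. By the Chinese remainder theorem, any $L$ signals give $Y_i$ modulo a polynomial of degree $Lf$. Together, these determine $Y_i$.

Fix $t$ and $e\in\mathcal M_k$, and let $i=i(k,t,e)$ and $\tau=\tau_{i,t}$. The coefficient $Y_i[e+\tau a_k]$ is the sum of $V_i[e+\tau a_k]$, of $U_{\mathbf q_k,t}[e]$, and of the terms

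$$U_{\mathbf q_j,t'}[e'],\qquad e'=e+\tau a_k-\tau'a_j,\quad \tau'=\tau_{i,t'},$$

over $(j,t')\ne(k,t)$ with $(i,t')\in\mathcal I$.

We claim that $e'\notin\mathcal M_k$ for each such term. By Definition 3 and $0<\tau,\tau'<w$, the phase $\psi_k(e')$ is within $\kappa$, modulo $w$, of

$$\psi^*=\psi_k(e)+\tau-\tau'\,\mathbb 1\{j=k\}.$$

It suffices to show that $\psi^*\in[r,w)$ modulo $w$.

- If $j\ne k$, this is (8).
- If $j=k$, then $\psi^*\in(r-w,w)$ by (8). Also $\psi^*=\psi_k(e)+(t-t')r\notin[0,r)$, because $t'\ne t$. Hence $\psi^*\in(r-w,0)\cup[r,w)$, as required.

User $k$ thus cancels all these terms. Subtracting its superposed key leaves $U_{\mathbf d_k,t}[e]$. The coefficients outside $\mathcal M_k$ come from its cache, and injectivity of the representation gives $W_{\mathbf d_k}$.

*Security:* Each $V_i$ covers all degrees that occur in $Y_i$. Hence $(Y_0,\dots,Y_{r-1})$ is uniform given the files and the queries. The queries are independent of the files, and $X_{[H]}$ is a function of the queries and the $Y_i$.

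*User-side and Server-side Privacy:* The queries are uniform and independent of $(\mathbf d_{[K]},W_{[N]},V)$. This gives server-side privacy. For $\mathcal J\subseteq[K]$, the tuple $(Z_{\mathcal J},X_{[H]},\mathbf d_{\mathcal J},W_{[N]})$ is a function of $(W_{[N]},V,\mathbf p_{\mathcal J},\mathbf d_{\mathcal J},\mathbf q_{[K]\setminus\mathcal J})$. The latter is independent of $\mathbf d_{[K]\setminus\mathcal J}$, which gives user-side privacy.

*Performance:* The load is $R=Hrf/P$. The number of packets stored by user $k$ is

$$Nm\,(Df-|\mathcal M_k|)+m|\mathcal M_k|+r\big((D-L)f+wA\big). \tag{9}$$

### A. GRS Codes (Theorem 1)

Let $D=L$, $f=\lceil3w^2A/(\epsilon L)\rceil$ and $F=mf$. Let the $\alpha_h$ be the evaluation points of the code. Denote the packets of $W_{n,l}$ by $W_{n,l,1},\dots,W_{n,l,F}$, and set

$$U_{n,t}(y)=\sum_{l=1}^L\sum_{x=0}^{f-1}W_{n,l,\,tf+x+1}\,y^{(l-1)f+x}.$$

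Its residue modulo $y^f-\alpha_h$ is $v_h^{-1}\sum_x\overline W_{n,h,\,tf+x+1}\,y^x$, which server $h$ can compute.

Here $P=Lmf\le mL+3mw^2A/\epsilon$ and $R=r/(\rho m)=(1-\sigma)/(\rho\sigma)$. By (6), (7) and (9),

$$M\le1+(N-1)(\sigma+2\epsilon/3)+\epsilon/3\le1+(N-1)(\sigma+\epsilon).\qquad∎$$

### B. Arbitrary MDS Codes (Theorem 2)

The servers first select an information set that is spread evenly among them. They then treat the selected packets as residues of polynomials of higher degree, whose excess coefficients the users cache.

Let $D=H$, $f=\max\{\lceil3w^2A/(\epsilon L)\rceil,\lceil3/\epsilon\rceil+1\}$ and $F=\lfloor Hmf/L\rfloor$. For each $x\in[0:LF-1]$, server $(x\bmod H)+1$ selects its coded packet of $W_n$ with number $\lfloor x/L\rfloor+1$. Every packet number is selected by $L$ distinct servers. By the MDS property, the selected packets determine $W_n$.

Each server selects at most $\lceil LF/H\rceil\le mf$ packets. It pads them with zeros and arranges them as $m$ polynomials of degree less than $f$. Let $U_{n,t}$ be the unique polynomial of degree less than $Hf$ whose residue modulo each $y^f-\alpha_h$ is the $t$-th polynomial of server $h$. This is a representation of degree $H$.

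Since $P>Hmf-L\ge Hmf(1-1/f)$, we have $Hmf/P\le1+\epsilon/3$. Hence $R\le(1+\epsilon)r/m$. By (7), the first term of (9) is at most $(1-\rho+\rho\sigma+\epsilon)NP$. The other two terms total at most $wHf\le2P/\sigma$. Finally,

$$P\le Hmf\le\frac m\rho\Big(\Big(\frac3\epsilon+2\Big)L+\frac{3w^2A}{\epsilon}\Big).\qquad∎$$

## VI. The Converse and Optimality

The proof of Theorem 3 finds a user whose cache must contain the image, under $G$, of a certain interference space. This space has a description of length $O(\epsilon^2L^2)$, which is too short for it to be adapted to a random $G$. Robustness forces the space to be large, and the memory bound follows.

### A. Three Lemmas

The first lemma is a standard fact about spaces of matrices of bounded rank, going back to Flanders [16].

**Lemma 2.** Let $\phi$ have the largest rank $t$ in a linear space of linear maps, and let $q\ge t+2$. Then every map $\phi'$ in the space sends $\ker\phi$ into $\operatorname{im}\phi$.

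*Proof:* Suppose that $x_0\in\ker\phi$ and $\phi'x_0\notin\operatorname{im}\phi$. Choose $x_1,\dots,x_t$ whose images under $\phi$ are independent. The vectors $\phi'x_0$ and $(\phi+z\phi')x_i$, $i\in[t]$, are independent at $z=0$. One of their maximal minors is thus a nonzero polynomial in $z$ of degree at most $t$. It is nonzero at some $z\ne0$. For this $z$, the map $\phi+z\phi'$ has rank greater than $t$, a contradiction. ∎

Let $\Omega=\mathbb F_q^{H\times F}=\bigoplus_h\Omega_h$, where $\Omega_h$ consists of the matrices supported on row $h$. An element $T\in\Omega$ lists the coefficients of a combination of the coded packets of one file. In terms of the uncoded packets, this combination is

$$\gamma(T)=GT\in\mathbb F_q^{L\times F}\cong\mathbb F_q^P.$$

For a subspace $\mathcal V\subseteq\mathbb F_q^F$, let $\mathcal V^H\subseteq\Omega$ and $\mathcal V^L\subseteq\mathbb F_q^{L\times F}$ consist of the matrices with all rows in $\mathcal V$.

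**Lemma 3.** Fix a subspace $\mathcal T\subseteq\Omega$ and an integer $\ell$ with $4F^2\le\ell\le L$. Let $G$ be uniform over $\mathbb F_q^{L\times H}$. With probability at least $1-2^Lq^{-\ell^2/2}$, there is a subspace $\mathcal V\subseteq\mathbb F_q^F$ such that

$$\dim\gamma(\mathcal T)\ \ge\ L\dim\mathcal V+\dim\overline{\mathcal T}-\ell F, \tag{10}$$

where $\overline{\mathcal T}$ is the image of $\mathcal T$ in $\Omega/\mathcal V^H$.

*Proof:* Call a subspace $\mathcal U\subseteq\mathcal V^H$ *rich for $\mathcal V$* if every nonzero linear functional on $\mathcal V$, applied row by row, maps $\mathcal U$ onto a subspace of $\mathbb F_q^H$ of dimension at least $\ell$.

Let $\mathcal U$ be rich, and let $\mathbf g\in\mathbb F_q^H$ be a uniform row vector. If $\mathbf g\,\mathcal U\ne\mathcal V$, then $\mathbf g$ is orthogonal to one of these fewer than $q^F$ images. This has probability at most $q^{F-\ell}$.

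Expose the rows $\mathbf g_1,\dots,\mathbf g_L$ of $G$ in turn, and let

$$\mathcal K_i=\{T\in\mathcal T:\mathbf g_1T=\dots=\mathbf g_iT=0\}.$$

Say that step $i$ *fails* if, for some $\mathcal V$, the space $\mathcal K_{i-1}\cap\mathcal V^H$ is rich for $\mathcal V$ but $\mathbf g_i$ does not map it onto $\mathcal V$. There are at most $q^{F^2}$ subspaces $\mathcal V$. Given the earlier rows, a step thus fails with probability at most $q^{F^2+F-\ell}\le q^{-\ell/2}$. The probability of $\ell$ or more failures is at most $2^Lq^{-\ell^2/2}$. Assume that fewer occur.

Start with $\mathcal V=\mathbb F_q^F$. While $\mathcal K_L\cap\mathcal V^H$ is not rich for $\mathcal V$, replace $\mathcal V$ by the kernel of a functional that violates richness. Each replacement lowers $\dim(\mathcal K_L\cap\mathcal V^H)$ by less than $\ell$. The process stops, possibly at $\mathcal V=0$, with

$$\dim(\mathcal K_L\cap\mathcal V^H)\ge\dim\mathcal K_L-\ell(F-\dim\mathcal V).$$

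Every $\mathcal K_{i-1}\cap\mathcal V^H$ contains a rich space and so is rich. Each step that does not fail therefore lowers its dimension by $\dim\mathcal V$. It follows that

$$
\begin{aligned}
\dim\mathcal T&=\dim\overline{\mathcal T}+\dim(\mathcal T\cap\mathcal V^H)\\
&\ge\dim\overline{\mathcal T}+(L-\ell)\dim\mathcal V+\dim\mathcal K_L-\ell(F-\dim\mathcal V).
\end{aligned}
$$

Since $\dim\gamma(\mathcal T)=\dim\mathcal T-\dim\mathcal K_L$, this is (10). ∎

The chain in the next proof refines a Harder–Narasimhan filtration of a quiver representation (see, e.g., [17]). We construct it directly.

**Lemma 4.** Let $\mathcal X=\bigoplus_h\mathcal X_h$ and $\mathcal Y=\bigoplus_h\mathcal Y_h$ be finite-dimensional. Let $\mathcal F$ be a space of linear maps $\mathcal X\to\mathcal Y$ that send each $\mathcal X_h$ into $\mathcal Y_h$, and write $\mathcal F(\mathcal U)=\sum_{\phi\in\mathcal F}\phi(\mathcal U)$. Let $\chi:\mathcal X\to\mathcal Y$ be a linear map that agrees on each $\mathcal X_h$ with some member of $\mathcal F$, which may depend on $h$. If $\mathcal D\subseteq\mathcal X$ has dimension $b$ and $\chi$ induces an injection $\mathcal D\to\mathcal Y/\mathcal F(\mathcal D)$, then

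$$\dim\mathcal F(\mathcal D)\cdot(\dim\mathcal X-b)\ge b^2.$$

*Proof:* We build a chain $0=\mathcal X^0\subset\dots\subset\mathcal X^n=\mathcal X$. The candidates at step $i$ are the spaces $\mathcal U\supsetneq\mathcal X^{i-1}$ obtained by adding a subspace of a single block $\mathcal X_h$. Let $\mathcal X^i$ be a candidate that minimizes

$$\frac{\dim\mathcal F(\mathcal U)-\dim\mathcal F(\mathcal X^{i-1})}{\dim\mathcal U-\dim\mathcal X^{i-1}},$$

and let $\omega_i$ be the minimum.

The $\omega_i$ are nondecreasing. If steps $i$ and $i+1$ use different blocks, the latter was available at step $i$ with the same ratio. If they use the same block, the combined step was available, and its ratio is a weighted mean of $\omega_i$ and $\omega_{i+1}$.

Put $\mathcal Y^i=\mathcal F(\mathcal X^i)$ and $\mathcal S=\mathcal F(\mathcal D)$. Let $x_i$, $d_i$ and $t_i$ be the increments at step $i$ of $\dim\mathcal X^i$, $\dim(\mathcal D\cap\mathcal X^i)$ and $\dim(\mathcal S\cap\mathcal Y^i)$, respectively.

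If $d_i>0$, then $\mathcal X^{i-1}+(\mathcal D\cap\mathcal X^i)$ is a candidate at step $i$. Its image under $\mathcal F$ lies in $\mathcal Y^{i-1}+(\mathcal S\cap\mathcal Y^i)$. Hence $t_i\ge\omega_id_i$ for all $i$.

Each $\mathcal X^i$ is a direct sum of subspaces of the blocks, so $\chi(\mathcal X^i)\subseteq\mathcal Y^i$. The injectivity assumption gives $\sum_{j\le i}(d_j+t_j)\le\dim\mathcal Y^i=\sum_{j\le i}\omega_jx_j$. Therefore

$$\sum_{j\le i}\big(\omega_j(x_j-d_j)-d_j\big)\ge0\qquad\text{for all }i.$$

The indices with $\omega_j=0$ form an initial segment, on which $d_j=0$. Omit them. Summation by parts with the nonincreasing weights $1/\omega_j$ gives $\sum_jd_j/\omega_j\le\sum_j(x_j-d_j)\le\dim\mathcal X-b$. By the Cauchy–Schwarz inequality,

$$b^2\le\Big(\sum_j\omega_jd_j\Big)\Big(\sum_j\frac{d_j}{\omega_j}\Big)\le\dim\mathcal S\cdot(\dim\mathcal X-b).\qquad∎$$

### B. The Converse (Proof of Theorem 3)

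Both claims are trivial if $\hat\mu\ge1$, so assume that $\hat\mu<1$. Set

$$\zeta=\frac{\epsilon\rho}2,\quad \delta=\Big\lceil\frac{64\Delta}{\rho\epsilon^2}\Big\rceil,\quad n_0=\Big\lceil\frac{2(\delta+1)}\zeta\Big\rceil,\quad K_0=\Big\lceil\frac{2n_0\Delta}\zeta\Big\rceil,\quad \ell=\Big\lfloor\frac{\epsilon L}2\Big\rfloor.$$

Then $K_0=O_{\rho,\epsilon}(\Delta^2)$. For $c$ large enough, we have $K\ge K_0$, $q\ge\delta+2$ and $\ell\ge\max\{4\Delta,\epsilon L/3\}$.

*Step 1: Reduction to linear algebra.* Fix the private randomness of all users, and consider only users $1,\dots,K_0$. Let $\mathcal E=\sum_{k\le K_0}\mathcal E_k$. Since $N\ge(\nu+1)K_0$, there are unit vectors $\mathbf d_1,\dots,\mathbf d_{K_0}$ that are independent modulo $\mathcal E$. Use them as demands, and fix the other demands arbitrarily.

Choose a linear map $\pi:\mathbb F_q^N\to\mathbb F_q^{K_0}$ that vanishes on $\mathcal E$ and sends $\mathbf d_k$ to the unit vector $\mathbf e_k$. Once its key coefficients are deleted, a packet is a tensor in $\mathbb F_q^P\otimes\mathbb F_q^N$. Apply $\pi$ to the second factor. These operations preserve linear relations among packets, and they map the cache of user $k$ into $\mathcal A_k\otimes\mathbb F_q^{K_0}$.

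Let server $h$ send $s_h$ packets, and put $s=\sum_hs_h$. Then

$$s\le RP,\qquad sF\le\Delta L. \tag{11}$$

Let $\mathcal X_h=\mathbb F_q^{s_h}$ and $\mathcal X=\bigoplus_h\mathcal X_h$. The combination of transmitted packets with coefficient vector $u\in\mathcal X$ becomes $\sum_j\gamma\phi_j(u)\otimes\mathbf e_j$. Here the $\phi_j:\mathcal X\to\Omega$ are linear maps with $\phi_j(\mathcal X_h)\subseteq\Omega_h$. Write $\phi_\lambda=\sum_j\lambda_j\phi_j$ for $\lambda\in\mathbb F_q^{K_0}$, and define

$$\mathcal D_k=\{u\in\mathcal X:\ \gamma\phi_j(u)\in\mathcal A_k\text{ for all }j\ne k\}.$$

All file and key packets are independent and uniform. Correctness therefore means that every packet of $W_{\mathbf d_k}$ is a linear combination of cached and received packets. With $\mathcal X_{\mathcal L}=\bigoplus_{h\in\mathcal L}\mathcal X_h$, this gives

$$\gamma\phi_k(\mathcal D_k\cap\mathcal X_{\mathcal L})+\mathcal A_k=\mathbb F_q^P\qquad\text{whenever }|\mathcal L|=L. \tag{12}$$

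*Step 2: A few vectors generate most of the interference.* Fix $k$ and start with $\mathcal T=0$. In each round, choose $u\in\mathcal D_k$ to maximize the rank of

$$\{\lambda:\lambda_k=0\}\to\Omega/\mathcal T,\qquad\lambda\mapsto\phi_\lambda(u)+\mathcal T. \tag{13}$$

Then add all $\phi_j(u)$, $j\ne k$, to $\mathcal T$. Stop after the first round in which the rank is at most $\delta$. There are at most $HF/\delta+1$ rounds.

Let $\mathcal T_k$ be the final space, and let $\Lambda_k$ be the kernel of (13) in the last round. It has codimension at most $\delta+1$ in $\mathbb F_q^{K_0}$. The maps (13) form a linear space as $u$ ranges over $\mathcal D_k$. By the definition of $\mathcal D_k$ and by Lemma 2,

$$\gamma(\mathcal T_k)\subseteq\mathcal A_k,\qquad \phi_\lambda(\mathcal D_k)\subseteq\mathcal T_k\quad\text{for all }\lambda\in\Lambda_k. \tag{14}$$

*Step 3: The exceptional set.* The space $\mathcal T_k$ is determined by $F$, $k$, the numbers $s_h$, the maps $\phi_j$ and the chosen vectors $u$. This description does not involve $G$. By (11), the number of possible descriptions is at most

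$$\Delta\cdot K_0\cdot2^{\Delta L+H}\cdot q^{K_0\Delta L}\cdot q^{H\Delta L/\delta+\Delta L}.$$

We have $H\Delta L/\delta\le\epsilon^2L^2/64$. All the other factors, together with $2^L$, amount to $q^{O_{\rho,\epsilon}(\Delta^3L)}$. This is at most $q^{\epsilon^2L^2/64}$ when $c$ is large.

Call $G$ *exceptional* if the conclusion of Lemma 3 fails for some space with such a description. Since $\ell\ge\epsilon L/3$, the fraction of exceptional matrices is at most

$$q^{\epsilon^2L^2/32-\epsilon^2L^2/18}\le q^{-\epsilon^2L^2/50}.$$

*Step 4: Choice of the user.* We find a user whose desired map agrees, at most servers, with a combination of its interference maps. We use random conditioning, in the manner of the pinning argument of [18].

Let $\mathcal N_h=\{\lambda:\phi_\lambda(\mathcal X_h)=0\}$. Its codimension is at most $s_hF$, and the average of $s_hF$ over $h$ is at most $\Delta$. Draw servers $h_1,h_2,\dots$ independently and uniformly. Put $\Phi_0=\mathbb F_q^{K_0}$ and $\Phi_t=\mathcal N_{h_1}\cap\dots\cap\mathcal N_{h_t}$.

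Call $h$ *bad* for $(k,t)$ if $\Phi_t\not\subseteq\Lambda_k+\mathcal N_h$. Let $\beta_{k,t}$ be the fraction of bad servers. If $h_{t+1}$ is bad, then $\Phi_{t+1}+\Lambda_k\subsetneq\Phi_t+\Lambda_k$. This can happen at most $\delta+1$ times, so

$$\sum_{t=0}^{n_0-1}\mathbb E\,\beta_{k,t}\le\delta+1.$$

Let $I_{k,t}$ be the indicator that the $k$-th coordinate vanishes on all of $\Phi_t$. Then $\sum_kI_{k,t}\le\operatorname{codim}\Phi_t$, whose mean is at most $t\Delta$. For uniform $k\in[K_0]$ and $t\in[0:n_0-1]$, it follows that

$$\mathbb E[\beta_{k,t}+I_{k,t}]\le\frac{\delta+1}{n_0}+\frac{n_0\Delta}{K_0}\le\zeta<1.$$

Hence there are a user $k$, a vector $\lambda^*$ with $\lambda^*_k=1$, and a set $\mathcal B$ of at most $\zeta H$ servers, such that $\lambda^*\in\Lambda_k+\mathcal N_h$ for all $h\notin\mathcal B$. Fix them.

Define $\chi:\mathcal X\to\Omega$ to equal $\phi_{\lambda^*}$ on $\mathcal X_h$ for $h\notin\mathcal B$, and to vanish on $\mathcal X_h$ for $h\in\mathcal B$. On every $\mathcal X_h$, the map $\chi$ agrees with some $\phi_\lambda$, $\lambda\in\Lambda_k$.

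*Step 5: Interference on $L$ servers.* For claim 1, put $\mathcal V=0$. For claim 2, let $G$ be non-exceptional, and take $\mathcal V$ from Lemma 3 applied to $\mathcal T_k$. Bars denote reduction modulo $\mathcal V^H$, which respects the decomposition of $\Omega$ by servers.

We always have $\dim(\gamma(\mathcal T_k)+\mathcal V^L)\le L\dim\mathcal V+\dim\overline{\mathcal T}_k$. Thus, by (10), adding $\mathcal V^L$ to $\gamma(\mathcal T_k)$ raises its dimension by at most $\ell F$. This is also trivially true when $\mathcal V=0$. The same bound then holds for $\mathcal A_k\supseteq\gamma(\mathcal T_k)$. Consequently, the space

$$\mathcal A'=\mathcal A_k+\mathcal V^L+\sum_{h\in\mathcal B}\gamma(\Omega_h)$$

has dimension at most $(M/N)P+\ell F+\zeta HF\le\hat\mu P$. Put

$$b=P-\dim\mathcal A'\ge(1-\hat\mu)P>0.$$

For $u\in\mathcal D_k$, we have $\gamma\chi(u)\equiv\gamma\phi_{\lambda^*}(u)\equiv\gamma\phi_k(u)$ modulo $\mathcal A'$. By (12), for each $\mathcal L$ there is a subspace $\mathcal D^{\mathcal L}\subseteq\mathcal D_k\cap\mathcal X_{\mathcal L}$ of dimension $b$ that $\gamma\chi$ maps bijectively onto $\mathbb F_q^P/\mathcal A'$. Define

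$$\mathcal S^{\mathcal L}=\sum_{\lambda\in\Lambda_k}\overline\phi_\lambda(\mathcal D^{\mathcal L}).$$

By (14), this is a subspace of $\overline{\mathcal T}_k$ supported on $\mathcal L$. Since $\gamma(\mathcal T_k+\mathcal V^H)\subseteq\mathcal A'$, the map $\overline\chi$ is injective on $\mathcal D^{\mathcal L}$ modulo $\mathcal S^{\mathcal L}$. Lemma 4, applied to the blocks in $\mathcal L$, gives

$$\dim\mathcal S^{\mathcal L}\cdot(\dim\mathcal X_{\mathcal L}-b)\ge b^2.$$

In particular, $\dim\mathcal X_{\mathcal L}>b$.

Let $\Sigma$ be the mean of $\dim\mathcal S^{\mathcal L}$ over a uniform $\mathcal L$. The mean of $\dim\mathcal X_{\mathcal L}$ is $\rho s\le\rho RP$. By Jensen's inequality,

$$\frac\Sigma P\ \ge\ \frac{(b/P)^2}{\rho R-b/P}\ \ge\ \frac{(1-\hat\mu)^2}{\rho R-(1-\hat\mu)}, \tag{15}$$

and both denominators are positive.

For claim 1, the MDS property makes $\gamma$ injective on matrices supported on $\mathcal L$. Hence $\dim\mathcal S^{\mathcal L}\le\dim\mathcal A_k\le\hat\mu P$. Substituting $\Sigma/P\le\hat\mu$ in (15) gives $\rho\hat\mu R\ge1-\hat\mu$.

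*Step 6: Interference on all $H$ servers.* It remains to prove claim 2. Let $\mathcal S_h^{\mathcal L}$ be the projection of $\mathcal S^{\mathcal L}$ to server $h$. On each block, $\chi$ agrees with some $\phi_\lambda$, $\lambda\in\Lambda_k$. Hence $\bigoplus_{h\in\mathcal L}\mathcal S^{\mathcal L}_h$ contains $\overline\chi(\mathcal D^{\mathcal L})$ as well as $\mathcal S^{\mathcal L}$. These two spaces are independent, so

$$\sum_{h\in\mathcal L}\dim\mathcal S_h^{\mathcal L}\ge b+\dim\mathcal S^{\mathcal L}. \tag{16}$$

Order the servers uniformly at random. Let $\mathcal U_i$ be the subspace of $\overline{\mathcal T}_k$ supported on the first $i$ servers. Then $\mathbb E\dim\mathcal U_L\ge\Sigma$.

For $i>L$, let $h$ be the $i$-th server, and let $\mathcal L$ consist of $h$ and the first $L-1$ servers. The increment $\dim\mathcal U_i-\dim\mathcal U_{i-1}$ is the dimension of the projection of $\mathcal U_i$ to server $h$. It is therefore at least $\dim\mathcal S_h^{\mathcal L}$. The set $\mathcal L$ is uniform, and $h$ is uniform within it. By (16), the mean increment is at least $(b+\Sigma)/L$. Summing over $i$ gives

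$$\dim\overline{\mathcal T}_k\ \ge\ \Sigma+\frac{H-L}{L}(b+\Sigma)=\frac{\Sigma+(1-\rho)b}{\rho}.$$

On the other hand, (10) and (14) give $\dim\overline{\mathcal T}_k\le\dim\mathcal A_k+\ell F\le\hat\mu P$. Therefore

$$\Sigma/P\le\rho\hat\mu-(1-\rho)(1-\hat\mu)=\hat\mu+\rho-1.$$

Together with (15), this yields $(\hat\mu+\rho-1)\big(\rho R-(1-\hat\mu)\big)\ge(1-\hat\mu)^2$, which simplifies to (2). ∎

### C. The Asymptotic Tradeoffs (Proof of Theorem 4)

Under (3), the schemes of Theorems 1 and 2 have $F=O(1)$ for fixed $(\sigma,\epsilon)$.

- In Theorem 1, let $\sigma\uparrow\mu$ and $\epsilon\downarrow0$ with $\sigma+\epsilon\le\mu$. This shows that (4) is an upper bound for GRS codes.
- For $\mu>1-\rho$, let $\sigma\uparrow(\mu+\rho-1)/\rho$ and $\epsilon\downarrow0$ in Theorem 2, with $1-\rho+\rho\sigma+\epsilon\le\mu$. This shows that (5) is an upper bound for all MDS codes.

For the lower bounds, fix $\epsilon$ and apply Theorem 3 with $\nu=1$ and $\Delta=\lfloor\sqrt{K/c}\rfloor$. Its hypotheses on the system hold for large $K$. Any sequence of schemes with bounded load and $F=o(K^{1/4})$ eventually satisfies $\max\{1,R\}F^2\le\Delta$. Letting $\epsilon\downarrow0$ in claim 1 gives the lower bound (4) for every code.

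By Remark 3 and the Borel–Cantelli lemma, almost surely only finitely many of the random matrices are exceptional, for each $\epsilon\in\{1/2,1/3,\dots\}$. On this event, any finite value $R_\infty=\limsup R$ satisfies $(\mu+\rho-1)R_\infty\ge1-\mu$, by (2). This is impossible for $\mu\le1-\rho$, and it gives (5) for $\mu>1-\rho$. ∎

*Remark 4 (Other placements).* The memory size enters the proof of Theorem 3 only through the bound on $\dim\mathcal A_k$. This allows two extensions.

1. Suppose that the library is split into blocks of $g$ files, and that each user stores the same linear function of every block. Treat a block as one file, and serve a request for it by $g$ deliveries. The load and the cache ratio are unchanged. Theorem 3 then holds with $(F,N,\nu)$ replaced by $(gF,N/g,g\nu)$ in its hypotheses.

2. Suppose that $\mathcal A_k$ depends on the file, as in a general uncoded placement. By Markov's inequality, at least an $\epsilon/2$ fraction of the files have average cached fraction at most $M/N+\epsilon$. If $N$ is sufficiently large in terms of $(q,K,P,\nu,\epsilon)$, then $(\nu+1)K$ of these files share the same tuple of spaces. Set the other files to zero. Keep the users whose cached fraction is at most $M/N+2\epsilon$, of whom there are at least $\epsilon K/3$. Theorem 3 follows with $\hat\mu=M/N+3\epsilon$ and a larger $c$.

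## VII. Numerical Results

Table I evaluates (4) and (5). The rate $\rho=3/4$ is that of the numerical examples in [4].

**Table I.** The asymptotic load $R^\circ(\mu)$ of Theorem 4.

| Code | $\mu=0.2$ | $\mu=0.3$ | $\mu=0.5$ | $\mu=0.6$ | $\mu=0.8$ |
|---|---|---|---|---|---|
| GRS, $\rho=3/4$ | 5.33 | 3.11 | 1.33 | 0.89 | 0.33 |
| Random MDS, $\rho=3/4$ | $\infty$ | 14.00 | 2.00 | 1.14 | 0.36 |
| GRS, $\rho=1/2$ | 8.00 | 4.67 | 2.00 | 1.33 | 0.50 |
| Random MDS, $\rho=1/2$ | $\infty$ | $\infty$ | $\infty$ | 4.00 | 0.67 |

The denominators of (4) and (5) differ by $(1-\rho)(1-\mu)$. The two tradeoffs thus coincide only when $H=L$, so the dependence on the code comes from robustness. The entries are limits. The constants in our constructions are large, and we do not claim these values for small systems.

## VIII. Conclusion

With Reed–Solomon servers, the subfiles of the storage code can also serve as the packets of the caching scheme. The subpacketization of RSP-LFR then becomes additive in $L$, at asymptotically no cost in load or memory relative to (1). For almost all MDS codes, in regime (3) and among linear schemes with file-wise placement, bounded load with additive subpacketization is possible exactly when $\mu+\rho>1$. The optimal load is then $(1-\mu)/(\mu+\rho-1)$.

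The converse does not cover nonlinear schemes, or linear placements that code jointly across the whole library. Whether either can pass the threshold remains open.
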